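# The reliability function of hidden Markov decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**—A decoder for a finite-state hidden Markov model fails at level $x$ if its total loss over $n$ steps exceeds $nx$. The exponential rate of this event is known for the Viterbi path, near the mean and under a regeneration assumption. We study the best rate that any decoder can attain. With no assumption on the transition matrix or the emission laws, we prove that this rate exists for all but countably many $x$, and that polynomial-time decoders approach it. When the chain is stationary, irreducible and aperiodic and the emission laws overlap, we give a variational formula, approached in linear time. It is a Legendre transform over probability distributions of the tilting parameter, and the ordinary Legendre transform gives the best rate of local decoders. For symbol errors in non-catastrophic Gaussian models, with $x$ small and the noise tending to zero, the optimal rate is at most twice the Viterbi rate, and the factor two is sharp. For differential encoding the factor is $45/28$, while local decoders reach only $24-16\sqrt2$.

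**Index Terms**—hidden Markov models, reliability function, Viterbi algorithm, large deviations, factorization forests.

## I. INTRODUCTION AND STATEMENT OF RESULTS

Consider a Markov chain $(X_k)_{k\ge0}$ on $\mathcal D=\{1,\dots,d\}$ with initial law $\pi$ and transition matrix $(p_{ij})$. The chain is seen only through observations $Y_1,Y_2,\dots$ in a measurable space $\mathcal Y$. Given the chain these are independent, and $Y_k$ has density $f_i$ with respect to a measure $\nu$ when $X_k=i$. This is a hidden Markov model (HMM).

Fix a finite set $\mathcal A$ of decisions and a loss $\xi:\mathcal D\times\mathcal A\to[0,1]$. A *decoder* is a measurable map from $(Y_1,\dots,Y_n)$ to a vector $U\in\mathcal A^n$. Its loss is $S_n=S(X,U)$, where
$$S(z,u)=\sum_{k=1}^n\xi(z_k,u_k).$$
The main example is the number of errors. The two standard decoders are the Viterbi path, which maximizes the posterior probability of the whole sequence, and posterior decoding [1], which minimizes $E(S_n)$.

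The long-run behavior of these two decoders has been studied in [3], [11], [12], [13], [15], and interpolations between them in [14]. Ghosh, Kleiman and Roitershtein [8] found the exponential rate at which the Viterbi loss exceeds $nx$. Their theorem covers $x$ near the limiting mean, for non-degenerate models satisfying the barrier assumption of [13].

Here we ask for the best possible rate, and how far the Viterbi path falls short of it. Let
$$Q_n(t)=\min P(S_n>t),$$
the minimum being over all decoders. The *upper* and *lower exponents* of a sequence of decoders are the upper and lower limits of $-\frac1n\log P(S_n>nx)$. Write $\overline I(x)$ and $\underline I(x)$ for the same limits of $-\frac1n\log Q_n(nx)$. Their common value $I(x)$, when they agree, is the *reliability function*.

**Theorem 1.** *For every finite-state HMM the following hold.*

(i) *$\overline I(x')\le\underline I(x)$ whenever $x'<x$. Consequently $I(x)$ exists in $[0,\infty]$ for all $x$ outside a countable set.*

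(ii) *For each $x$ and $\eta>0$ there are decoders, using polynomially many arithmetic operations and evaluations of the densities, such that*
$$P\big(S_n>n(x+\eta)\big)\le e^{\eta n}Q_n(nx).$$

The degree of the polynomial depends on $\eta$ and on the model. The theorem needs no irreducibility, stationarity, positivity or integrability. In this generality $I$ can be non-convex and can jump between finite values (Remark 12), and we do not have a formula for it. We obtain one under the following condition.

**Assumption 2.** *The chain is stationary, irreducible and aperiodic, and $\nu(\min_if_i>0)>0$.*

In the terminology of [8], [13], the last requirement says that $\mathcal D$ is a cluster. Their additional condition on likelihood ratios is not imposed.

Let $\alpha$ be a finitely supported probability distribution on $[0,\infty)$, with mean $\bar\alpha$. Define
$$\Gamma(\alpha)=\lim_{n\to\infty}\frac1n\log E\prod_\lambda\Big(\min_{u\in\mathcal A^n}E\big[e^{\lambda S(X,u)}\,\big|\,Y_1,\dots,Y_n\big]\Big)^{\alpha(\lambda)},\tag{1}$$
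$$I^*(x)=\sup_\alpha\{\bar\alpha x-\Gamma(\alpha)\},\qquad I_{\rm loc}(x)=\sup_{\lambda\ge0}\{\lambda x-\Gamma(\delta_\lambda)\}.\tag{2}$$
Both functions in (2) are convex and nondecreasing, so each has at most one discontinuity as a map into $[0,\infty]$.

Call a sequence of decoders *local* if $U_k$ depends only on the $Y_j$ with $|j-k|\le w_n$, where $w_n=o(n)$. The rule may vary with $k$ and $n$.

**Theorem 3.** *Under Assumption 2 the limit (1) exists, and the following hold.*

(i) *$I(x)=I^*(x)$ at every continuity point of $I^*$. Decoders using $O(n)$ operations have lower exponents arbitrarily close to this value.*

(ii) *At every continuity point of $I_{\rm loc}$, the supremum of the upper exponents of local decoders is $I_{\rm loc}(x)$. The same is true of their lower exponents.*

The decoder in (i) first chooses $\lambda$ from the whole observed sequence, and then minimizes an exponential cost block by block. The next theorem shows that the global choice can be essential.

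Suppose that the chain is as in Assumption 2 and that $Y_k=m(X_k)+\sigma\omega_k$, with independent standard Gaussian vectors $\omega_k$. Let $b:\mathcal D\to\mathcal A$ be a nonconstant labeling, such as the information symbol of a trellis code, and let $\xi(i,a)=\mathbf 1\{b(i)\ne a\}$. For paths $z,z'$ of positive probability and equal length, put
$$\|z-z'\|^2=\sum_k|m(z_k)-m(z'_k)|^2,\qquad H(z,z')=\#\{k:b(z_k)\ne b(z_k')\}.$$
Let $\kappa$ be the minimum of $\|z-z'\|^2/H(z,z')$ over pairs of closed paths with $H>0$. It is attained on a simple cycle of the product graph. Let $\varrho$ be the value of $H$ per unit length for a minimizing pair. We call the model *non-catastrophic* if $\kappa>0$. Finally, let $K$ be the number of distinct values of $m$, and $\Delta$ the least distance between them.

The *scrambler of order $\ell$* is the following example. Take independent fair bits $C_k$ and set
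$$X_k=(C_{k-\ell+1},\dots,C_k),\qquad m(X_k)=(-1)^{C_k},\qquad b(X_k)=C_{k-\ell+1}\oplus\dots\oplus C_k.$$
Changing one bit changes at most $\ell$ labels, and changing every $\ell$-th bit changes them all. Hence $\kappa=4/\ell$, $\varrho=1$ and $K=\Delta=2$. The case $\ell=2$ is differential encoding.

**Theorem 4.** *In the Gaussian model let $\kappa>0$ and $0<x<\varrho/2$, and put $V=\kappa x/(8\sigma^2)$. As $\sigma\to0$:*

(i) *Both exponents of the Viterbi path equal $(1+o(1))V$. The upper exponent of posterior decoding is at most $(1+o(1))V$.*

(ii) *$I(x)\le(2+o(1))V$. If $\ell:=\Delta^2/\kappa\ge1$ and $\gamma:=3\sqrt{\ell^{-1}\log(eK\ell/x)}<1$, then*
$$I(x)\ge\Big(\frac2{1+\gamma}+o(1)\Big)V.$$
*In particular, scramblers of large order show that the factor $2$ is sharp.*

(iii) *For differential encoding,*
$$I(x)=\Big(\frac{45}{28}+o(1)\Big)V,\qquad I_{\rm loc}(x)=\big(24-16\sqrt2+o(1)\big)V.$$

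For the mean error rate on intersymbol interference channels, Viterbi decoding is essentially optimal at low noise [7]. Theorem 4 shows that it can lose up to 3 dB in the large deviation exponent. Since $45/28>1.60$ and $24-16\sqrt2<1.38$, even the best local decoders can be strictly suboptimal.

The closest earlier results concern memoryless sources. For these, Weissman and Merhav [19] and Weissman [18] treat optimal excess-distortion exponents from noisy data by the method of types. Ordentlich and Weissman [16] study the optimality of symbol-by-symbol rules for sources with memory, including their large deviations. Exponential costs for HMM appear in risk-sensitive estimation [5]. Maximizing the posterior probability of a ball was proposed in [2], together with hardness results. We know of no earlier proof that the optimal exponent exists for general HMM.

The gains in Theorem 4 come from decisions that lie between two competing paths and so imitate erasures. The constants $24-16\sqrt2$ and $2$ are familiar from erasure decoding and generalized minimum distance decoding [6]. Choosing an erasure threshold from the data goes back to Kovalev [10]. The number $45/28$ solves a problem of that kind, and we do not claim it as new in that setting.

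The main step in Theorem 1 builds long, hard observation sequences from short ones. We cut each short sequence into repeatable segments, using Simon's factorization theorem [17], and interleave the segments of many such sequences. Colcombet and Daviaud [4] used Simon's theorem in a related way for distance automata. The additional difficulty here is that a decoder may use different strategies on different copies. Lemma 9 shows that it gains almost nothing by doing so.

Sections II, III and IV contain the proofs of the three theorems.

## II. PROOF OF THEOREM 1

A path $z=(z_0,\dots,z_n)$ through a word $y\in\mathcal Y^n$ has *weight* $w(z,y)=\prod_kp_{z_{k-1}z_k}f_{z_k}(y_k)$. Put
$$M_\lambda(y,u)=\prod_{k=1}^n\big(p_{ij}f_j(y_k)e^{\lambda\xi(j,u_k)}\big)_{i,j\in\mathcal D},\qquad R_t(y)=\min_u\sum_{z:\,S(z,u)>t}\pi_{z_0}w(z,y).$$
Then $Q_n(t)=\int R_t\,d\nu^n$. Extending a decoder arbitrarily shows that
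$$Q_n\big(t-(n'-n)\big)\ge Q_{n'}(t)\qquad(n\le n').\tag{3}$$

We use the following form of Cramér's lower bound.

**Lemma 5.** *Let $\mu$ be a finite product of nonzero finite measures. Let $S=\sum_jS_j$, where $S_j\in[0,b_j]$ depends on the $j$-th coordinate, and let $b>0$ satisfy $b^2\ge\sum_jb_j^2$. Put $\Psi(\lambda)=\log\int e^{\lambda S}d\mu$. Suppose that $\Lambda,s>0$ and*
$$\Psi(\lambda)\ge\lambda t-a\quad(0\le\lambda\le\Lambda),\qquad\Psi(0)+a<\Lambda s.$$
*Then $\mu(S>t-s-b)\ge\frac34e^{-a-\Lambda b}$.*

*Proof:* Let $\lambda$ minimize $\Psi(\lambda)-\lambda(t-s)$ on $[0,\Lambda]$. The hypotheses exclude $\lambda=\Lambda$. Thus $\Psi'(\lambda)\ge t-s$, with equality unless $\lambda=0$. In both cases $\Psi(\lambda)-\lambda\Psi'(\lambda)\ge-a$.

Under the probability measure $e^{\lambda S-\Psi(\lambda)}\mu$, the sum $S$ has mean $\Psi'(\lambda)$ and variance at most $b^2/4$. So $|S-\Psi'(\lambda)|<b$ with probability at least $3/4$. Undoing the change of measure gives the claim. ■

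We next remove all difficulties caused by the observation space.

**Lemma 6.** *For every $\eta>0$ there are a measurable map $g$ from $\mathcal Y$ to a finite alphabet, and an HMM with this alphabet and the same hidden chain, such that:*

(a) *its optimal failure probabilities satisfy $Q'_n(t)\le e^{2\eta n}Q_n(t)$;*

(b) *any of its decoders, applied to $(g(Y_k))$, fails with probability at most $e^{2\eta n}$ times its failure probability in the new model.*

*Proof:* Take $\nu$ to be the sum of the emission laws, so that $f_i\le1$. For $T\subset\mathcal D$ let $\mathcal Y_T$ be the set where $\{i:f_i>0\}=T$. There is $c\in(0,1)$ such that every non-null $\mathcal Y_T$ has a subset $\mathcal Y_T'$ of measure at least $c$ on which $f_i\ge c$ for all $i\in T$.

Let $\mathcal Y^0$ be the set where every nonzero $f_i$ is at least $c'$. Choose $c'\in(0,c]$ so small that $1+c^{-2}\nu(\mathcal Y\setminus\mathcal Y^0)\le e^\eta$. On $\mathcal Y^0$ obtain $g_i$ by rounding each nonzero $f_i$ up to an integer power of $e^{-\eta}$, leaving zeros unchanged. Elsewhere put $g_i=\mathbf 1\{f_i>0\}$. The vector $g=(g_i)$ takes finitely many values, and $g_i\ge f_i$.

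Define $R_t^g$ using $g$ in place of $f$. Replacing a letter in $\mathcal Y_T\setminus\mathcal Y^0$ by one in $\mathcal Y'_T$ multiplies every path weight by at least $c$. Integrating one coordinate at a time gives
$$\int_{\mathcal Y^n}R^g_t\,d\nu^n\le e^{\eta n}\int_{(\mathcal Y^0)^n}R_t^g\,d\nu^n\le e^{2\eta n}Q_n(t).$$
Also $1\le\int g_i\,d\nu\le2e^\eta-1\le e^{2\eta}$. Let state $i$ emit the letter $a=(a_j)$ with probability $a_i\nu(g=a)/\int g_i\,d\nu$. Both claims follow. ■

It therefore suffices to prove Theorem 1 for finite $\mathcal Y$. For the rest of this section $\mathcal Y$ is finite, and $c\in(0,1)$ is a lower bound for all nonzero $\pi_i$ and $p_{ij}f_j(a)$.

The *pattern* of a word $y$ is the Boolean matrix marking the positive entries of $M_0(y)$. Patterns multiply under concatenation and form a finite semigroup. Simon's theorem for this semigroup reads as follows.

**Lemma 7.** [17] *There is $h=h(d)$ such that every word is the root of an ordered tree of height at most $h$ with these properties. The leaves are letters. Each other node is the concatenation of its children, of which there are at least two. If there are three or more, they all have the same pattern $e$, and $e^2=e$.*

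Fix $\delta\in(0,1/2)$ and such a tree for each $y\in\mathcal Y^n$. Visit its nodes from the root, as follows.

- A visited leaf is called a *loose letter*.
- At a node with two children, visit both.
- At a node $v$ with more children, visit those longer than $\delta|v|$. Merge runs of the others greedily into intervals of length at most $\delta|v|$. These intervals are *segments*, and those created at $v$ form a *family*.

At each node at most $1/\delta$ children are visited and at most $4/\delta$ segments are created. Thus $y$ is partitioned into at most $M=M(d,\delta)$ segments and loose letters. Nodes at the same depth are disjoint, so sums over the families $F$ satisfy
$$\sum_F\max_{J\in F}|J|\le h\delta n,\qquad\sum_F\Big(\sum_{J\in F}|J|^2\Big)^{1/2}\le h\sqrt\delta\,n.\tag{4}$$
The *shape* of $y$ records the positions and patterns of the segments, the families, and the loose letters. The number of shapes is polynomial in $n$.

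For an idempotent pattern $e$, write $i\to j$ if $e_{ij}=1$. This relation is transitive. A *class* is a maximal nonempty set $C$ with $i\to j$ for all $i,j\in C$. Distinct classes are disjoint.

The *itinerary* $\tau$ of a path of positive probability assigns to each segment the class containing both its entrance and exit states, or the symbol $*$ if there is no such class. The set $\mathcal T$ of possible itineraries depends only on the shape, and $|\mathcal T|\le(d+1)^M$.

**Lemma 8.** *Within a family, the segments assigned to a given class are consecutive, and at most $d$ segments are assigned $*$.*

*Proof:* The word between two segments of a family is empty or has the pattern $e$ of the family. Hence each entrance or exit state leads under $\to$ to every later one, unless the two occur at the same time. A state lying between two states of a class belongs to that class, which proves the first claim.

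If two segments have the same entrance state $i$, the exit state $j$ of the earlier one satisfies $i\to j\to i$. That segment is then not assigned $*$. So the segments assigned $*$ have distinct entrance states. ■

By (4), the segments assigned $*$ have total length at most $dh\delta n$. For a segment $J$ and a class $C$ of its pattern, put
$$Z_J(C,\lambda,u)=\sum_{i,j\in C}M_\lambda(y_J,u_J)_{ij},\qquad Z_J(*,\lambda,u)=1.$$
Given $\Lambda>0$, define the *profile* of a decision $u$ by
$$v_{y,u}(\tau,\lambda)=\frac1n\sum_J\log Z_J(\tau(J),\lambda,u),\qquad(\tau,\lambda)\in\mathcal T\times[0,\Lambda].$$
Profiles are $1$-Lipschitz in $\lambda$. For $n\ge M\log d$ they take values in $[\log c,\Lambda+1]$. Let $\mathcal V(y)=\{v_{y,u}:u\in\mathcal A^n\}$, and measure distances in the supremum norm.

The next lemma is in the spirit of the Shapley–Folkman theorem. Lemma 8 makes it uniform over itineraries, although their number grows as $\delta\to0$.

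**Lemma 9.** *Given $\eta,\Lambda>0$, for all sufficiently small $\delta$ and all words $y$, every point of the convex hull of $\mathcal V(y)$ is within $\eta$ of $\mathcal V(y)$.*

*Proof:* Consider $\bar v=\sum_rt_rv_{y,u^r}$. Independently on each segment, let $u$ agree with $u^r$ with probability $t_r$. Then $Ev_{y,u}=\bar v$.

Fix $\lambda$, a family $F$ and a class $C$. The variables $\log Z_J(C,\lambda,u)$, $J\in F$, are independent, with ranges of length at most $\Lambda|J|$. Center them. By Doob's inequality, the largest absolute sum over consecutive segments has expectation at most $2\Lambda(\sum_{J\in F}|J|^2)^{1/2}$. Lemma 8 and (4) give
$$E\max_\tau|v_{y,u}(\tau,\lambda)-\bar v(\tau,\lambda)|\le2dh\Lambda\sqrt\delta.$$
Sum this over a finite $\eta/4$-net of $[0,\Lambda]$. For small $\delta$, some $u$ has error at most $\eta/2$ on the net. The Lipschitz property completes the proof. ■

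**Proposition 10.** *If $x'<x$, then $\overline I(x')\le\underline I(x)$.*

*Proof:* We may assume that $0<x\le1$ and $\underline I(x)<B<\infty$. Fix $\eta\in(0,x/3)$ and set $\Lambda=(B+6+\log|\mathcal Y|)/\eta$. Choose $\delta$ as in Lemma 9, with $dh\delta(\Lambda+\log(1/c))\le\eta/2$. Then choose $n$, large in terms of all these constants, with $Q_n(nx)\ge e^{-nB}$.

*Step 1: a bound for short words.* Apply the exponential Chebyshev inequality separately to the paths of each itinerary. A loose letter contributes a factor of at most $e^\lambda$, and a segment $J$ assigned $*$ at most $e^{\lambda|J|}$. For every $y$ and $u$ we obtain
$$\max_{\tau\in\mathcal T}\ \min_{0\le\lambda\le\Lambda}\{v_{y,u}(\tau,\lambda)-\lambda x\}\ge\frac1n\log R_{nx}(y)-\eta.\tag{5}$$

*Step 2: a homogeneous set of hard words.* Discard the words with $R_{nx}(y)<\frac12e^{-nB}|\mathcal Y|^{-n}$. They carry at most half of $Q_n(nx)$. For each shape, partition the possible profiles into cells of diameter at most $\eta$. The number of cells can be bounded independently of $n$.

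Sort the remaining words by their shape, by $\lfloor\log R_{nx}(y)\rfloor$, and by the set of cells met by $\mathcal V(y)$. There are polynomially many groups. One of them, $W$, satisfies for some $\beta$
$$R_{nx}(y)\ge e^{-n\beta}\quad(y\in W),\qquad|W|e^{-n\beta}\ge e^{-n(B+\eta)}.\tag{6}$$
In particular $\beta\le B+1+\log|\mathcal Y|$.

*Step 3: interleaving.* For each idempotent pattern fix a shortest word with that pattern, called its *connector*. Its length is at most $2^{d^2}$. Given $y^1,\dots,y^N\in W$, form a long word by keeping the common loose letters and replacing each segment $J$ by
$$o\,y^1_J\,o\,y_J^2\,o\cdots o\,y_J^N\,o,$$
where $o$ is the connector for the pattern of $J$. Distinct $N$-tuples give distinct words. Their common length $n_N$ is affine in $N$, and $|n_N-Nn|\le C_1N$ with $C_1$ independent of $n$ and $N$.

Take any decision on the long word, and let $u^r$ be its restriction to the segments of $y^r$. The average $\bar v=N^{-1}\sum_rv_{y^r,u^r}$ is within $\eta$ of the convex hull of $\mathcal V(y^1)$. By Lemma 9 it is within $2\eta$ of $\mathcal V(y^1)$. So (5) and (6) give a single itinerary $\tau$ with
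$$\bar v(\tau,\lambda)\ge\lambda x-\beta-3\eta\qquad(0\le\lambda\le\Lambda).\tag{7}$$

*Step 4: the long word is hard.* For each $r$ and each $J$ with $\tau(J)\ne*$, consider the weighted paths through $y_J^r$ with both ends in $\tau(J)$. Let $\mu$ be the product of these measures, and $S$ the total loss of the pieces. Then $\Psi(\lambda)=Nn\,\bar v(\tau,\lambda)$ and $\Psi(0)\le Nn$. By (7), Lemma 5 applies with
$$t=Nnx,\qquad a=Nn(\beta+3\eta),\qquad s=\eta Nn,\qquad b=n\sqrt N.$$
For large $N$, uniformly in the words and the decision,
$$\mu\big(S>Nn(x-2\eta)\big)\ge e^{-Nn(\beta+4\eta)}.$$

Every choice of pieces extends to a path through the long word. Indeed, take a path through $y^1$ with itinerary $\tau$, and retain its states at the ends of segments and loose letters. If $\tau(J)$ is a class, the connectors join any two of its states. If $\tau(J)=*$, the replacement word has the same pattern as $y_J^1$, so it can be crossed between the retained states.

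The added steps number at most $Ndh\delta n+O(N)$, with an implied constant independent of $n$. Each has weight at least $c$ and nonnegative loss. Hence the long word has $R_{Nn(x-2\eta)}\ge e^{-Nn(\beta+5\eta)}$. Summing over $W^N$ and using (6),
$$Q_{n_N}\big(Nn(x-2\eta)\big)\ge e^{-Nn(B+6\eta)}.$$

The lengths $n_N$ have bounded gaps, which (3) fills. Since $C_1/n$ is as small as we wish, $\overline I(x-3\eta)\le B+7\eta$. Let $\eta\to0$ and $B\downarrow\underline I(x)$. ■

It follows that $\overline I=\underline I$ at every continuity point of the monotone function $\underline I$. This proves part (i). For part (ii) we adapt the trimming method of [9].

**Proposition 11.** *Part (ii) of Theorem 1 holds for finite $\mathcal Y$.*

*Proof:* We may take $2/\eta$ to be an integer. Round $\xi$ up to multiples of $\eta/2$, which increases the total loss by at most $\eta n/2$. For a decision $u$ on an interval of length $L$, let $F_u(i,j,t)$ be the weight of the paths from $i$ to $j$ across that interval with rounded loss at least $t$. A forward recursion computes $F_u$ in polynomial time.

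Say that $u'$ *$s$-dominates* $u$ if $F_{u'}(i,j,t+s)\le e^sF_u(i,j,t)$ for all $i,j,t$. Such inequalities are preserved by convolution with positive measures, so the parameters $s$ add under concatenation.

Put $\varepsilon=\eta/(2+2\lceil\log_2n\rceil)$. The *signature* of $u$ is the array
$$\big\lfloor(\varepsilon L)^{-1}\log F_u(i,j,k\varepsilon L)\big\rfloor,\qquad i,j\in\mathcal D,\quad0\le k\le\lceil1/\varepsilon\rceil.$$
Decisions with the same signature $\varepsilon L$-dominate each other. Nonzero values of $F_u$ lie in $[c^L,1]$. So for each $(i,j)$ the signature is a monotone sequence with $O(1/\varepsilon)$ terms and $O(1/\varepsilon)$ possible values, including $-\infty$. There are therefore $2^{O(1/\varepsilon)}=n^{O(1)}$ signatures.

Halve $\{1,\dots,n\}$ repeatedly. At each single position list all decisions. At each larger interval concatenate the two lists below it in all ways, and keep one decision of each signature. This takes polynomial time, and every $u\in\mathcal A^n$ is $\eta n/2$-dominated by a member of the final list.

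Output the member that minimizes the probability of $y$ together with a rounded loss above $n(x+\eta)$. This probability is at most $e^{\eta n/2}R_{nx}(y)$. Summing over $y$ gives the claim. ■

Lemma 6 and Propositions 10 and 11 establish Theorem 1.

**Remark 12.** Here is an irreducible model in which $I$ jumps. State $i\in\{1,\dots,5\}$ stays put with probability $0.9$ if $i\le2$ and $0.1$ if $i\ge3$. Otherwise it moves to a state $i'$, which emits its own name and then moves to a uniform element of $\{1,\dots,5\}$. States $1,2$ emit one common letter, and states $3,4,5$ another. The loss counts state errors.

Only the final run is uncertain. If it has length $L$, the best guaranteed loss is $L/2+O(1)$ in the first group and $2L/3+O(1)$ in the second. Hence $I(x)=2x\log(10/9)$ for $0<x<1/2$, whereas $I(x)=\frac32x\log10$ for $1/2<x<2/3$.

**Remark 13.** Take the disjoint union of two HMM with equal prior probabilities, and let the loss count errors in naming the component. For $0\le x<1/2$, $Q_n(nx)$ is the Bayes error of the test between them. Theorem 1 thus shows that the Chernoff exponent exists for any two finite-state HMM.

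## III. PROOF OF THEOREM 3

The observation space is again arbitrary. Let $Z_\lambda(y,u)$ be the sum of all entries of $M_\lambda(y,u)$, and put
$$\varphi_\lambda(y)=\min_u\log Z_\lambda(y,u),\qquad\Gamma_L(\alpha)=\frac1L\log\int_{\mathcal Y^L}\exp\Big(\sum_\lambda\alpha(\lambda)\varphi_\lambda\Big)d\nu^L.$$
Each $\varphi_\lambda$ is subadditive under concatenation, so $\Gamma_L$ converges to its infimum. Since $(\min_i\pi_i)Z_\lambda\le\pi M_\lambda\mathbf 1\le Z_\lambda$, the limit is the one in (1). Note that $0\le\Gamma(\alpha)\le\bar\alpha$.

**Proposition 14.** *For every $L$ and $\alpha$ there is a decoder using $O(n)$ operations whose lower exponent is at least $\bar\alpha x-\Gamma_L(\alpha)$. It is local if $\alpha$ is a point mass.*

*Proof:* Cut the observations into $N=\lfloor n/L\rfloor$ blocks $y^1,\dots,y^N$, and decide arbitrarily on the remainder. Choose $\lambda$ in the support of $\alpha$ to minimize
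$$\sum_r\varphi_\lambda(y^r)-\lambda(nx-L).\tag{8}$$
In each block output a minimizer of $Z_\lambda(y^r,\cdot)$.

By the exponential Chebyshev inequality, the joint density of these blocks and failure is at most the exponential of (8). The minimum of (8) is at most its $\alpha$-average. Integration gives
$$P(S_n>nx)\le\exp\big(NL\,\Gamma_L(\alpha)-\bar\alpha(nx-L)\big).\qquad■$$

For the converses, fix $k_0$ such that the $k_0$-step transition matrix is positive.

**Proposition 15.** *If $x'<x$, then $\overline I(x')\le I^*(x)$.*

*Proof:* We may assume that $B:=I^*(x)<\infty$ and $0<x\le1$. Fix $\eta\in(0,x/3)$, put $\Lambda=(B+3)/\eta$, and take a finite $\eta$-net $\mathcal G$ of $[0,\Lambda]$. For large $L$, let $\rho=d^{-1}e^{\varphi_0}\nu^L$. This is a probability measure, and $\psi_\lambda=\varphi_\lambda-\varphi_0-\lambda Lx$ is bounded $\rho$-almost everywhere.

For distributions $\alpha$ on $\mathcal G$, the inequality $\Gamma_L\ge\Gamma$ gives
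$$F(\alpha):=\log E_\rho\exp\Big(\sum_\lambda\alpha(\lambda)\psi_\lambda\Big)\ge-LB-\log d.$$
Let $\alpha^*$ minimize $F$. Let $\rho^*$ be the corresponding exponential tilt of $\rho$, and $D$ its relative entropy with respect to $\rho$. The first-order conditions at $\alpha^*$ yield, for every $\lambda\in\mathcal G$,
$$E_{\rho^*}\psi_\lambda\ge\sum_{\lambda'}\alpha^*(\lambda')E_{\rho^*}\psi_{\lambda'}=D+F(\alpha^*)\ge D-LB-\log d.\tag{9}$$

Let $W$ consist of those $(y^1,\dots,y^N)$ for which the empirical means of $\log(d\rho^*/d\rho)$ and of all $\psi_\lambda$, $\lambda\in\mathcal G$, are within $1$ of their $\rho^*$-means. For large $N$,
$$\rho^N(W)\ge\tfrac12e^{-N(D+1)}.$$

Fix a member of $W$ and any decisions. Let $\mu$ be the product of the normalized path weights of the blocks, with free initial states. By (9) and the Lipschitz property in $\lambda$, Lemma 5 applies with $t=NLx$, $s=\eta NL$, $b=L\sqrt N$ and
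$$a=N(LB+\log d+1+\eta L-D).$$
Thus $\mu(S>NL(x-2\eta))\ge e^{-a-o(N)}$.

By Assumption 2, $\min_if_i$ is bounded away from zero on a set of positive finite measure. Put $k_0$ letters from this set before each block. The matrix $M_0$ of these letters has all entries bounded below, so any choice of block paths can be joined at a cost $e^{-O(N)}$. Integrating over these letters and over $W$ gives
$$Q_{N(L+k_0)}\big(NL(x-2\eta)\big)\ge\exp\big(-NL(B+\eta)-O(N)\big)$$
for large $N$, with an implied constant independent of $L$. For large $L$, (3) yields $\overline I(x-3\eta)\le B+2\eta$. Let $\eta\to0$. ■

**Proposition 16.** *If $x'<x$, every local sequence of decoders has upper exponent at most $I_{\rm loc}(x)$ at level $x'$.*

*Proof:* Let $B=I_{\rm loc}(x)<\infty$, $0<\eta<x-x'$ and $\Lambda=(B+1)/\eta$. Choose $L=L_n\to\infty$ with $w_n=o(L)$ and $L=o(n)$. Use $N=\lfloor n/(L+k_0)\rfloor$ blocks of length $L$, each preceded by $k_0$ steps.

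The joint law of their states and observations dominates $e^{-O(N)}\mu$. Here $\mu$ is the product of the block measures that give each initial state weight one.

Count only the loss outside the first and last $w_n$ positions of each block. This depends on that block alone. Completing the decisions arbitrarily within each block shows that, for $\lambda\le\Lambda$,
$$\Psi(\lambda)\ge NL\,\Gamma(\delta_\lambda)-2Nw_n\lambda\ge NL(\lambda x-B)-o(n).$$
Also $\Psi(0)=N\log d$. Lemma 5, with $s=\eta NL$ and $b=L\sqrt N=o(n)$, gives $P(S_n>nx')\ge e^{-nB-o(n)}$. ■

Theorem 3 follows from Propositions 14–16 on letting $x\downarrow x'$ in the last two.

## IV. PROOF OF THEOREM 4

Write $\|y-z\|^2=\sum_k|y_k-m(z_k)|^2$. We always let $n\to\infty$ before $\sigma\to0$. Prior probabilities of paths, numbers of paths and Gaussian normalizing constants contribute only $o(\sigma^{-2})$ to exponents.

The same is true of the volume of the *$\varepsilon$-box* $\{y:\max_k|y_k-y^\circ_k|\le\varepsilon\}$ about a bounded sequence $y^\circ$. On this box, $\|y-z\|^2=\|y^\circ-z\|^2+O(\varepsilon n)$ for all $z$. By Chernoff's bound, the event $\|Y-X\|^2>an$ has lower exponent at least $(a-o(1))/(2\sigma^2)$.

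Removing cycles from a walk in the product graph gives, for any two paths,
$$\|z-z'\|^2\ge\kappa\big(H(z,z')-d^2\big).\tag{10}$$
Conversely, let $0<r<\varrho$. Follow a minimizing cycle for $rn/\varrho$ steps, and then merge the two paths in a bounded number of steps. This gives a pair with
$$H(z,z')=rn+O(1),\qquad\|z-z'\|^2=\kappa rn+O(1).\tag{11}$$

*Proof of (i):* Fix $\varepsilon>0$. Let $\mathcal Z$ be the set of paths whose squared distance from $Y$ is within $\varepsilon n$ of the minimum. For small $\sigma$, it contains the Viterbi path and all but $e^{-n}$ of the posterior mass.

Every $z\in\mathcal Z$ has $\|z-X\|^2\le4(\|Y-X\|^2+\varepsilon n)$. By (10), a Viterbi failure therefore requires $\|Y-X\|^2>(\kappa x/4-2\varepsilon)n$. This proves the lower bound.

For the upper bound take the pair (11) with $r>x$, and let $y^\circ=(1-t)m(z)+tm(z')$ with $1/2<t<1$. For every path $z''$, (10) and the triangle inequality for $H$ give
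$$\begin{aligned}\|y^\circ-z''\|^2-\|y^\circ-z'\|^2&=(1-t)\|z''-z\|^2+t\|z''-z'\|^2-(1-t)\|z-z'\|^2\\&\ge\kappa(2t-1)H(z'',z')-O(1).\end{aligned}$$
If $Y$ lies in the $\varepsilon$-box about $y^\circ$, every member of $\mathcal Z$ is thus within $H$-distance $O(\varepsilon n)$ of $z'$. The output of posterior decoding is also within $O(\varepsilon n)$ of the labels of $z'$, since its conditional expected loss is at most theirs.

For small $\varepsilon$, both decoders fail when $X=z$ and $Y$ is in this box. That event has upper exponent at most $(t^2\kappa r+O(\varepsilon)+o(1))/(2\sigma^2)$. Let $\varepsilon\to0$, $t\downarrow1/2$ and $r\downarrow x$. ■

*Proof of (ii):* Take the pair (11) with $2x<r<\varrho$. No decision has loss at most $nx$ against both paths. Integrating the smaller of their two densities over boxes about their midpoint gives $\overline I(x)\le(\kappa r+o(1))/(8\sigma^2)$. Letting $r\downarrow2x$ proves the upper bound. It also shows that $I^*$ is finite on $(0,\varrho/2)$, so Theorem 3 applies there.

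For the lower bound fix $y$. We use a minimax argument like the one behind Kirszbraun's extension theorem. If $Z,Z'$ are independent paths with a common law, (10) gives
$$E\|y-Z\|^2\ge\tfrac12E\|Z-Z'\|^2\ge\tfrac\kappa2\big(EH(Z,Z')-d^2\big).$$
By the minimax theorem for finite games, there is a random path $Z'$ such that
$$EH(z,Z')\le\tfrac2\kappa\|y-z\|^2+d^2\quad\text{for every path }z.\tag{12}$$

Draw the $U_k$ independently, each with the law of $b(Z'_k)$. Fix $x_1$ with $x/2\le x_1<x/(1+\gamma)$, and call $z$ *close* if $\|y-z\|^2\le\kappa x_1n/2$. By (12) and Chernoff's bound, a given close path has $S(z,U)>(1+\gamma)(x_1n+d^2)$ with probability at most $\exp(-\gamma^2x_1n/3)$.

The signal $m(z)$ of a close path differs from the coordinatewise nearest signal sequence in at most $2x_1n/\ell$ places, because each difference costs at least $\Delta^2/4$. The number of such signals is at most
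$$\exp\Big(\frac{2x_1n}\ell\log\frac{eK\ell}x\Big)=\exp\big(2\gamma^2x_1n/9\big).$$
Paths with the same signal are within $H$-distance $d^2$, by (10). So for large $n$ the union bound provides a decision with loss at most $nx$ against every close path. Failure then requires $\|Y-X\|^2>\kappa x_1n/2$. Let $x_1\uparrow x/(1+\gamma)$. ■

*Proof of (iii):* Here $V=x/(4\sigma^2)$. Measure the tilting parameter and all exponents in units of $1/(2\sigma^2)$. In these units we must prove that $I(x)\to45x/56$ and $I_{\rm loc}(x)\to\lambda_0x$, where $\lambda_0=12-8\sqrt2$. Up to negligible terms, $\varphi_\lambda(y)$ becomes
$$\Phi_\lambda(y)=\min_u\max_z\{\lambda S(z,u)-\|y-z\|^2\}.$$
For $t\ge0$ put
$$G_\lambda(t)=\min\{\lambda,(2\lambda-4t)_+\}-(1-t)^2=2(\lambda-2t)_+-(\lambda-4t)_+-(1-t)^2.$$

*Lower bounds.* We first show that
$$\Phi_\lambda(y)\le\sum_kG_\lambda(|y_k|)+O(\lambda).\tag{13}$$
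Let $\widehat C_k$ be the bit indicated by the sign of $y_k$, and call $k$ *weak* if $|y_k|<\lambda/4$. If neither $k-1$ nor $k$ is weak, put $u_k=\widehat C_{k-1}\oplus\widehat C_k$.

For a maximal run $a+1,\dots,a+r$ of weak positions, choose $u_{a+1},\dots,u_{a+r+1}$ with sum $\widehat C_a+\widehat C_{a+r+1}+r$ modulo $2$. If both flanking bits are correct, the number of errors among these $r+1$ labels has the parity of $r$, so it is at most $r$. Consequently
$$S(z,u)\le\#\{k\text{ weak}\}+2\,\#\{k\text{ not weak}:\widehat C_k\ne C_k\}+O(1).$$
Position $k$ contributes $(1-|y_k|)^2$ to $\|y-z\|^2$, plus $4|y_k|$ if $\widehat C_k\ne C_k$. This proves (13).

Suppose now that $\alpha$ is supported in $[0,2]$ and
$$\int G_\lambda(t)\,\alpha(d\lambda)\le0\qquad(t\ge0).\tag{14}$$
Since $G_\lambda(t)=-(1-t)^2$ for $t\ge1$, (13) gives $\Gamma(\alpha)\le o(1)$. So $\alpha$ contributes at least $\bar\alpha x-o(1)$ to (2). Finite support is no restriction, because rounding $\lambda$ down preserves (14).

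Put $t_0=\lambda_0/4=3-2\sqrt2$. Then $(1-t_0)^2=\lambda_0$ and $(1+t_0)^2=2\lambda_0$. Considering $t\le t_0$ and $t\ge t_0$ separately shows that $\delta_{\lambda_0}$ satisfies (14). This gives the lower bound for $I_{\rm loc}$.

Next define the convex function
$$T^*(a)=\tfrac12(1-\tfrac a2)_+^2+\tfrac14(1-a)_+^2+\tfrac18(1-2a)_+^2.$$
At $a=2/7$ it has value $29/56$ and slope $-1$. Its second derivative on $[2/7,2]$ is therefore the density of a probability distribution $\alpha$ with mean $45/56$.

The function $T(a)=\int(\lambda-a)_+\,\alpha(d\lambda)$ equals $45/56-a$ for $a\le2/7$ and $T^*(a)$ afterwards. In particular $T\le T^*$. For $t\le1/14$,
$$2T(2t)-T(4t)=\tfrac{45}{56}\le(1-t)^2.$$
For $t\ge1/14$,
$$2T(2t)-T(4t)\le2T^*(2t)-T^*(4t)=(1-t)_+^2-\tfrac18(1-8t)_+^2.$$
Hence (14) holds, which gives the lower bound for $I$.

*Upper bounds.* Take values $t_j\in[0,1]$ and probabilities $q_j$. Mark $xn+O(1)$ even positions, which is possible since $x<1/2$. Let $y^\circ_k=t_j$ on a fraction $q_j$ of them, and $y^\circ_k=1$ at unmarked positions. Consider only paths with $C_k=0$ at unmarked positions.

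Each marked position controls its own pair of labels, which is either $00$ or $11$. If the decision on the pair is $00$, we can gain $(2\lambda-4t_j)_+$ by choosing whether to flip the bit. For any other decision we gain at least $\lambda$ without flipping it. Thus
$$\Phi_\lambda(y^\circ)\ge xn\sum_jq_jG_\lambda(t_j)-O(1+\lambda).$$
Integration over small boxes about $y^\circ$ gives, uniformly in $\alpha$,
$$\Gamma(\alpha)\ge x\int\sum_jq_jG_\lambda(t_j)\,\alpha(d\lambda)-o(1).\tag{15}$$

For $\lambda\ge\lambda_0$ use the single value $t_0$, for which $G_\lambda(t_0)=\lambda-\lambda_0$. For $\lambda\le\lambda_0$ use $\Gamma\ge0$. In either case $\lambda x-\Gamma(\delta_\lambda)\le\lambda_0x+o(1)$, as required for $I_{\rm loc}$.

Finally, take $(t_j)=(\frac17,\frac27,\frac47,1)$ and $(q_j)=(\frac12,\frac14,\frac18,\frac18)$. The positive parts in the first three terms telescope, and
$$\sum_jq_jG_\lambda(t_j)=(\lambda-\tfrac27)_+-\tfrac18(\lambda-\tfrac{16}7)_++\tfrac18G_\lambda(1)-\tfrac{29}{56}.$$
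Since $G_\lambda(1)\ge(\lambda-2)_+$, this is at least $\lambda-45/56$ for all $\lambda\ge0$. By (15), $\bar\alpha x-\Gamma(\alpha)\le45x/56+o(1)$ uniformly in $\alpha$. This completes the proof of Theorem 4. ■
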